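# A Short Proof of the Adversarial Robustness Bounds for Linear Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The architecture of a neural network influences which classifier it learns, and therefore how easily that classifier can be attacked. For linear Convolutional Neural Networks (CNNs) whose implicit bias selects a minimum-norm solution, Boland and Pinson bounded the ℓ₂ robustness from above and below in terms of the kernel sizes and the depth. Their proof rests on a variational formula for the induced regularizer in Fourier space. We prove the same bounds, with the same constants, in a few lines that cover 1D and 2D inputs together. The idea is to replace every kernel by a multiple of the identity filter while keeping the norm of each layer fixed. The only inequalities needed are the triangle and Cauchy–Schwarz inequalities. We also show that the minimum-norm premise, which both proofs use, cannot be removed.

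## 1. Introduction

A small change to an input can reverse the prediction of an accurate neural network [9]. How small the change can be depends on which of the many classifiers that fit the data is selected by training. This selection is called the implicit bias, and Faghri et al. [4] used it to relate the architecture of a linear network to its robustness. Boland and Pinson [1, Theorem 6] made the relation quantitative for linear CNNs of any depth. Compared with kernels of size one, kernels of sizes $s_0,\dots,s_{L-1}$ never improve robustness. They reduce it by a factor of at most $\sqrt{\prod_l s_l}$ in 1D and $\prod_l s_l$ in 2D.

In this work we give an elementary proof of that theorem. We make two contributions. (1) We derive the bounds by comparing an optimal network with one explicit competitor. The proof is self-contained and needs no Fourier transform, no balancing of the layers and no estimate of the induced regularizer. (2) Independently of this proof, we show that convergence to a minimum-norm solution has to be read as a hypothesis of the theorem: the usual convergence conditions on gradient descent do not suffice for the lower bound.

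The only earlier proof we know is the one in [1], which builds on the regularizer bounds of Dai et al. [3] and Jagadeesan et al. [6] for one convolutional layer. Our estimate for a single layer is classical, and appears in the robustness literature in Cisse et al. [2]. Testing a minimum-norm network against a hand-built competitor is also a known technique, used for instance by Timor et al. [10] to study rank. Appendix A gives the origin of each ingredient.

## 2. Preliminary

Let $d\in\{1,2\}$ be the number of spatial dimensions. Inputs are real vectors indexed by $(\mathbb Z/n\mathbb Z)^d$, and $\|\cdot\|$ is the $\ell_2$-norm. We fix a dataset $D=\{x^{(i)},y^{(i)}\}_{i=0}^{N-1}$ with labels in $\{-1,1\}$. The margin of a linear predictor $\beta$ and the maximum margin of $D$ are

$$
m(\beta):=\min_i\, y^{(i)}\beta^\top x^{(i)},\qquad \gamma:=\max_{\|u\|=1} m(u). \tag{1}
$$

We assume that $D$ is linearly separable, meaning that $\gamma>0$.

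**Definition 1 (Adversarial robustness)** *The robustness of a linear predictor $\beta\neq0$ is the distance from the data to the decision boundary $\{x:\beta^\top x=0\}$:*

$$
\epsilon(\beta)=\min_i\frac{|\beta^\top x^{(i)}|}{\|\beta\|}. \tag{2}
$$

In particular, $\epsilon(\beta)=m(\beta)/\|\beta\|$ whenever $m(\beta)>0$. We use the architecture and normalization of [1], written so that one formula covers both values of $d$.

**Definition 2 (Linear CNN)** *A kernel of size $s\in\{1,\dots,n\}$ is a real vector $k$ indexed by $\{0,\dots,s-1\}^d$. It acts by the circular convolution*

$$
k\circledast h=n^{-d/2}\sum_j k_j\,T_jh,\qquad\text{where }(T_jh)_i=h_{i+j}. \tag{3}
$$

*A linear CNN with kernel sizes $\mathbf s=(s_l)_{l=0}^{L-1}$ has parameters $\theta=(w,k^{(L-1)},\dots,k^{(0)})$ and computes*

$$
f_\theta(x)=w^\top\Big(k^{(L-1)}\circledast\big(\cdots(k^{(0)}\circledast x)\big)\Big)=:\beta(\theta)^\top x. \tag{4}
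$$

The implicit bias is described by the minimum-norm problem

$$
\min_\theta\ \|\theta\|^2=\|w\|^2+\sum_{l=0}^{L-1}\|k^{(l)}\|^2\qquad\text{s.t.}\qquad m(\beta(\theta))\ge1. \tag{5}
$$

**Definition 3 (Trained linear CNN)** *A linear CNN is trained if its predictors $\beta_t$ converge in direction to $\beta(\theta)$ for some solution $\theta$ of (5). Since (2) is continuous and scale invariant, its limiting robustness is*

$$
\bar\epsilon(\mathbf s):=\lim_{t\to\infty}\epsilon(\beta_t)=\epsilon(\beta(\theta)). \tag{6}
$$

This is the description of gradient descent adopted in [1, Theorem 3], and it is the only property of training used in the proof given there. Section 4 shows why we state it as a hypothesis.

In [1] the minimization is written in two stages: the limit $\bar\beta$ minimizes the induced regularizer $\mathcal R(\beta)=\min\{\|\theta\|^2:\beta(\theta)=\beta\}$ subject to $m(\beta)\ge1$. Any $\theta$ attaining $\mathcal R(\bar\beta)$ solves (5), because every feasible $\theta'$ satisfies $\|\theta'\|^2\ge\mathcal R(\beta(\theta'))\ge\mathcal R(\bar\beta)$. Definition 3 therefore covers every such limit.

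## 3. Robustness Bounds from a Comparison of Two Networks

In this section we obtain the bounds from two facts about the product of the layer norms. All proofs are in Appendix B. Write

$$
P(\theta):=n^{-dL/2}\,\|w\|\prod_{l=0}^{L-1}\|k^{(l)}\|,\qquad S:=\prod_{l=0}^{L-1}s_l^{\,d}.
$$

The first fact holds because a convolution is a weighted sum of $s^d$ shifts.

**Lemma 4 (Norm of the predictor)** *Every $\theta$ satisfies $\|\beta(\theta)\|\le\sqrt S\,P(\theta)$.*

For the second fact, keep the norm of every layer, but turn each kernel into a multiple of the identity filter and point $w$ in the maximum-margin direction. The new network has the same cost in (5), and its margin is $\gamma P(\theta)$. At the optimal cost, no network can have a margin above one.

**Lemma 5 (Layer norms of an optimal network)** *Every solution $\theta$ of (5) satisfies $\gamma P(\theta)\le1$.*

The theorem of Boland and Pinson follows by chaining these two inequalities.

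**Theorem 6 (Robustness of a trained linear CNN)** *For every depth $L$ and all kernel sizes $\mathbf s\in\{1,\dots,n\}^L$, trained linear CNNs satisfy*

$$
\Big(\prod_{l=0}^{L-1}s_l\Big)^{-d/2}\,\bar\epsilon(1,\dots,1)\ \le\ \bar\epsilon(\mathbf s)\ \le\ \bar\epsilon(1,\dots,1)=\gamma. \tag{7}
$$

The constant is $(\prod_l s_l)^{-1/2}$ in 1D and $(\prod_l s_l)^{-1}$ in 2D, as in [1]. The bounds hold whichever solution of (5) is reached.

The earlier proof diagonalizes the network with the Fourier transform, balances the layers with the AM–GM inequality, and eliminates $w$ to express $\mathcal R$ as an infimum over unit kernels. It then bounds this infimum on both sides, shows that a margin constraint is active, and compares the minimizers for two architectures. Our competitor has the same norm as the optimal network layer by layer, so the cost of representing a predictor never has to be computed. Kernels of size one need no separate analysis either, since the two bounds meet when $S=1$.

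## 4. Necessity of the Minimum-Norm Hypothesis

In this section we examine Definition 3. Nothing here is used in the proof of Theorem 6.

The description of training in [1] is adapted from Gunasekar et al. [5], who study gradient descent on the exponential loss under three conditions:

1. The loss tends to zero.
2. The parameters converge in direction to a network with positive margin.
3. The gradient of the loss with respect to $\beta$ converges in direction.

Their conclusion, recalled in [1, Theorem 10], is that the limit direction is that of a *stationary point* of (5). The statement of [1, Theorem 3], and the argument built on it, have a *global minimizer* in its place. Vardi et al. [11] showed that the two can differ for linear networks. The next result shows that the difference can break the lower bound.

**Proposition 7 (Convergence alone is not enough)** *Let $d=1$ and $n=L=2$, and let $e_\pm=(1,\pm1)/\sqrt2$. Let $D$ consist of the point $x=ae_++be_-$ with label $1$, where $a,b>0$. Run gradient descent on $\exp(-f_\theta(x))$ with a constant step size $\eta\in(0,1]$. For each of $\mathbf s=(2,2)$ and $\mathbf s=(1,1)$, there is a nonempty open set of initializations for which conditions 1–3 hold and*

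$$
\lim_{t\to\infty}\epsilon(\beta_t)=\begin{cases}a&\text{if }\mathbf s=(2,2),\\ \sqrt{a^2+b^2}&\text{if }\mathbf s=(1,1).\end{cases}
$$

The lower bound in (7) would require $a\ge\frac12\sqrt{a^2+b^2}$, which fails whenever $b>\sqrt3\,a$. Hence (7) cannot be proved from conditions 1–3 alone, even after discarding a null set of datasets and initializations.

## 5. Conclusion

In this work we gave a short proof of the robustness bounds of Boland and Pinson. The product of the layer norms controls the norm of the predictor, and a network made of identity filters shows that this product is at most $1/\gamma$ at the optimum. The kernel sizes enter only through the number of entries in each kernel. Since gradient descent can miss the optimum, a natural next question is which initializations guarantee the lower bound.

## Appendix A. Additional related work

**Layer norms and robustness** Szegedy et al. [9] bounded the sensitivity of a network by the product of the operator norms of its layers. Lower bounds on robustness in terms of a normalized margin appear in Sokolić et al. [8] and in Lyu and Li [7]. The estimate (8) below is Young's convolution inequality followed by Cauchy–Schwarz. Cisse et al. [2] obtain the same square root of the kernel width, and Boland and Pinson [1, Appendix E.4] apply the same two steps to each Fourier coefficient of a kernel. We claim no novelty for Lemma 4.

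**Minimum-norm networks** The fact that a large kernel can imitate a smaller one underlies the monotonicity of the induced regularizer in [1, 6]. For fully connected linear networks, Vardi et al. [11] relate the product of the layer norms to the maximum-margin predictor. Timor et al. [10] combine a rescaled competitor with a bound by spectral norms. Shrinking a network whose margin exceeds one is a standard step, also found in [1, Appendix E.2]. What we add is the observation that a competitor preserving each layer norm gives Theorem 6 directly.

**Non-optimal limits** Proposition 7 is in the spirit of the one-point examples of Vardi et al. [11] for gradient flow, and it uses the case $n=2$ of the diagonalization in [5]. We give a direct proof because we need discrete steps, an open set of initializations and the value of the limiting robustness.

## Appendix B. Proofs

### B.1. Proof of Lemma 4

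Shifts preserve the norm, and a kernel of size $s$ has $s^d$ entries. The triangle and Cauchy–Schwarz inequalities give

$$
\|k\circledast h\|\le n^{-d/2}\sum_j|k_j|\,\|h\|\le n^{-d/2}s^{d/2}\,\|k\|\,\|h\|. \tag{8}
$$

Applying (8) to each layer of (4) yields $|\beta(\theta)^\top x|\le\sqrt S\,P(\theta)\,\|x\|$ for every $x$. Take $x=\beta(\theta)$. □

### B.2. Proof of Lemma 5

Let $u$ be a unit vector with $m(u)=\gamma$. In each layer, let $\delta$ be the kernel equal to $1$ at index $0$ and to $0$ elsewhere, so that $\delta\circledast h=n^{-d/2}h$. Set

$$
\theta'=\big(\|w\|\,u,\ \|k^{(L-1)}\|\,\delta,\ \dots,\ \|k^{(0)}\|\,\delta\big).
$$

Then $\|\theta'\|=\|\theta\|$, and $\beta(\theta')=P(\theta)\,u$ has margin $\gamma P(\theta)$. If this margin exceeded $1$, then $c\,\theta'$ would be feasible in (5) for $c$ slightly below $1$. Its norm would be smaller than $\|\theta\|$, contradicting optimality. □

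### B.3. Proof of Theorem 6

Let $\theta$ be the solution of (5) in Definition 3, and let $\beta=\beta(\theta)$. By the definition of $\gamma$, the constraint $m(\beta)\ge1$ and the two lemmas just proved,

$$
\gamma\ \ge\ \frac{m(\beta)}{\|\beta\|}=\bar\epsilon(\mathbf s)\ \ge\ \frac1{\sqrt S\,P(\theta)}\ \ge\ \frac{\gamma}{\sqrt S}. \tag{9}
$$

When all kernels have size one, $S=1$ and (9) reads $\bar\epsilon(1,\dots,1)=\gamma$. Substituting this into (9) gives (7). □

### B.4. Proof of Proposition 7

In both cases the gradient of the loss with respect to $\beta$ is a negative multiple of $x$, so condition 3 holds.

**Kernel sizes $(2,2)$.** Write $w,k^{(1)},k^{(0)}$ as $p_ie_++q_ie_-$ for $i=1,2,3$. By (3), $k\circledast e_\pm=(k^\top e_\pm)\,e_\pm$. Therefore

$$
\beta=p_1p_2p_3\,e_++q_1q_2q_3\,e_-,\qquad F:=f_\theta(x)=a\,p_1p_2p_3+b\,q_1q_2q_3.
$$

The change of coordinates is orthogonal. With $\tau=\eta e^{-F}$ and $\{i,j,l\}=\{1,2,3\}$, a gradient step is thus

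$$
p_i\leftarrow p_i+\tau a\,p_jp_l,\qquad q_i\leftarrow q_i+\tau b\,q_jq_l. \tag{10}
$$

Put $A=a\min_ip_i$ and $B=b\max_iq_i$. Initialize in the nonempty open set where all $p_i>1$, all $q_i>0$ and $B<A$.

All six coordinates increase, and so does $F$. If $F$ were bounded, then $\tau$ would be bounded away from zero, and (10) would force $F\ge ap_1\to\infty$. Hence $F\to\infty$, which is condition 1.

Each step multiplies $p_i-p_j$ by $1-\tau ap_l$. This factor lies in $[0,1]$ because $\tau ap_l\le\eta Fe^{-F}\le1$. The differences $p_i-p_j$ therefore stay bounded.

From (10) we also have

$$
A_{t+1}\ge A_t+\tau_tA_t^2,\qquad B_{t+1}\le B_t+\tau_tB_t^2. \tag{11}
$$

The ratio $r_t=B_t/A_t$ thus satisfies $r_{t+1}\le r_t(1+\tau_tB_t)/(1+\tau_tA_t)$. By induction it is nonincreasing, with a limit $r\in[0,1)$. If $A_t$ were bounded, all the $p_i$ and $q_i$ would be bounded, contradicting $F\to\infty$. So $A_t\to\infty$.

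For $t\ge T$, (11) gives

$$
B_{t+1}-B_t\le r_T^2\,(A_{t+1}-A_t).
$$

Summing these inequalities, dividing by $A_t$ and letting $t\to\infty$ yields $r\le r_T^2$. Letting $T\to\infty$ gives $r\le r^2$, so $r=0$.

We have shown that $p_i/p_j\to1$ and $q_i/p_j\to0$ for all $i,j$. Thus $\theta$ converges in direction to $(e_+,e_+,e_+)$, and $\beta$ to $e_+$, whose margin is $a>0$. Condition 2 holds and $\epsilon(\beta_t)\to a$.

**Kernel sizes $(1,1)$.** Put $p_1=w^\top x/\|x\|$, $p_2=k^{(1)}$ and $p_3=k^{(0)}$, so that $F=\frac12\|x\|\,p_1p_2p_3$. Initialize in the open set where all $p_i>1$. The component of $w$ orthogonal to $x$ never changes, and the $p_i$ follow (10) with $\|x\|/2$ in place of $a$. As above, $F\to\infty$ and the differences $p_i-p_j$ stay bounded, so every $p_i\to\infty$. Thus $\theta$ converges in direction to $(x/\|x\|,1,1)$, and $\beta$ to $x$. Conditions 1 and 2 hold and $\epsilon(\beta_t)\to\|x\|=\sqrt{a^2+b^2}$. □
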